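\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\tm}{\theta_{\max}}

\begin{document}
\title{Exponential Adaptive Tracking With Finite Noise Gain: A Necessary and Sufficient Excitation Condition for Matched Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model reference adaptive control is considered for a plant with a known linear part, a measured state and a matched, linearly parameterized, locally Lipschitz uncertainty. Bounds on the parameters, the Lipschitz constants and the measurement noise are known. We determine when exponential tracking is possible with a finite, exponentially fading gain from noise and matched disturbances to both the tracking error and the control signal. Some causal controller achieves this if and only if the regressor along the reference is \emph{relatively exciting}: its outer product is dominated by a multiple of a discounted, regularized Gramian of its filtered past. No eigenvalue of this Gramian has to stay away from zero. In addition: 1) the condition is strictly weaker than semi-persistent excitation with finitely many changes of the nullspace; 2) a recursive least-squares design attains every rate below the supremal one; 3) for every bounded regressor, the least possible growth of the gain is found up to time-independent factors; 4) all rates are attainable with finite gain if the uncertainty is analytic and the command comes from an analytic exosystem evolving in a compact set. The last statement fails for $C^\infty$ data. The parameter estimates stay bounded but need not converge.
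\end{abstract}

\section{Introduction}

\textbf{Role of Exponential Convergence.} An adaptive controller is expected to remove the effect of unknown parameters, to do so again after they change, and to tolerate imperfect measurements. Exponential convergence is valued because in linear systems it brings the last two properties with it. In adaptive systems it need not. It can be obtained with gains that grow without bound, or with data that are never forgotten. A fair specification therefore asks for an estimate of the linear type \cite{miller}: the errors in the state and in the control are proportional to the perturbations, and old perturbations are discounted exponentially. This paper finds the regressors for which such a specification can be met.

\textbf{Background.} The classical sufficient condition is persistent excitation (PE) \cite{ioannou}. Since tracking does not require the true parameters, excitation in a subspace is enough. This was observed for sinusoidal regressors in \cite{bayard} and developed in \cite{marino,mumod}. Glushchenko and Lastochkin \cite{GL}, whose paper is our starting point, treat matched uncertainty under semi-persistent excitation (s-PE). Their main result \cite[Theorem~2]{GL} gives exponential convergence of the tracking error to zero, and of the parameter error to a ball, when the rank and nullspace of the extended regressor are piecewise constant and switch finitely many times. Later work computes the excited subspace online together with a least-squares estimate \cite{cao}, and describes the regressors whose excitation is confined to a subspace \cite{regular}.

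Other designs avoid persistent excitation altogether. Concurrent learning \cite{chowdhary} uses excitation on a finite interval. The composite law of \cite{shen} needs no excitation condition, and keeps the information on weakly excited directions indefinitely. Exponential convergence without excitation is also obtained with growing gains \cite{song} or a shrinking boundary layer \cite{qu}. The adaptive regulators of \cite{zha} give asymptotic or practical regulation of time-varying systems without PE.

\textbf{Motivation.} The subspace results assume a lower bound on the excitation in certain fixed directions. They do not cover a regressor that turns ever more slowly, or one with a component decaying like $1/t$. The remaining results do not provide the linear-type estimate described above. To our knowledge it has not been determined which of these restrictions belong to the designs and which to the problem.

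\textbf{Contribution and organization of the paper.} We study the plant of \cite{GL} with measurement noise and an input disturbance added, under the known bounds of Assumption~\ref{as}.
\begin{enumerate}
\item[\textbf{C1}] An explicit index $b_\lambda(t)$ of the regressor is introduced. Every causal controller with convergence rate $\lambda$ has a gain of at least $c\,b_\lambda(t)$ from the perturbations to the control. One controller has gain at most $C(1+b_\lambda(t))$ for all $t$ (Theorem~\ref{th1}).
\item[\textbf{C2}] Exponential tracking with finite gain is possible exactly under relative excitation (RE). The supremal rate is identified, and every smaller rate is attained by a recursive law (Theorem~\ref{th2}). The law recovers exponentially from any number of parameter jumps.
\item[\textbf{C3}] RE is strictly weaker than the hypothesis of \cite[Theorem~2]{GL}. It holds at every rate for analytic uncertainties and analytic exosystems evolving in compact sets (Corollary~\ref{co1}). By contrast, robust exponential convergence to \emph{constant} indistinguishable parameters, the mechanism of \cite{GL}, forces s-PE up to an exponentially decaying term (Proposition~\ref{pr5}).
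\end{enumerate}

The closest idea outside adaptive control is due to Muntwiler, K\"ohler and Zeilinger \cite{muntwiler}. For discrete-time systems they show that a function of the state can be estimated robustly exactly when it is functionally detectable, using a discounted full-information estimator. Boundedness of $b_\lambda$ is a detectability property of this kind, and our lower bound uses the two-trajectory argument familiar from that work and from optimal recovery \cite{micchelli}. What we add is the closed-loop result, the matching bounds at each time, the Gramian test and its verification for analytic data.

Several tools are standard: modular design with nonlinear damping \cite{kkk}, least squares with forgetting \cite{ioannou}, saturated robust feedback \cite{qu}, evaluation of the regressor on the reference \cite{sadegh}, and the ascending chain argument of analytic observation theory \cite{gauthier}.

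Section II studies the RE condition. Section III states the problem, Section IV solves it, and Section V gives examples. Section VI concludes. Proofs are in the Appendix.

\textbf{Notation and Definitions.} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. A matrix $\theta$ has columns $\theta_i$, and $\|\theta\|=\max_i|\theta_i|$. Signals are Borel functions on $[0,\infty)$. The letter $c$ denotes positive constants independent of time. For $\lambda,l>0$ put
\begin{gather*}
[f]_t=[f]_{\lambda,t}=\sup_{0\le s\le t}e^{-\lambda(t-s)}|f(s)|,\\
(\HH_lf)(t)=\int_0^te^{-l(t-s)}f(s)\,ds.
\end{gather*}
The function $e^{\lambda t}[f]_t$ is nondecreasing, and
\begin{equation}\label{filt}
[\HH_lf]_t\le [f]_t/(l-\lambda)\qquad(l>\lambda).
\end{equation}
In the following definitions $\psi(t)\in\R^p$ is bounded.

\begin{definition}\label{dspe}
We write $\psi\in$ s-PE if there are a subspace $\mathcal V$, possibly $\{0\}$, and $t_1,T,\alpha,l_0>0$ such that for $t\ge t_1$ we have $\psi(t)\in\mathcal V$ and
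\[
\int_t^{t+T}(v\T\HH_{l_0}\psi)^2ds\ge\alpha|v|^2\qquad\forall v\in\mathcal V.
\]
\end{definition}

This is the form in which the hypotheses of \cite[Theorems 1, 2]{GL} enter the proofs there. After the last switch the regressor is orthogonal to a fixed nullspace, and the filtered regressor excites the complement.

\begin{definition}\label{dre}
The regressor $\psi$ is \emph{relatively exciting with rate} $\mu>0$ if, for some $l>\mu$ and $\beta>0$,
\begin{equation}\label{RE}
\psi(t)\psi\T(t)\le\beta M(t)\qquad\forall t\ge0,
\end{equation}
where $\varphi=\HH_l\psi$ and
\begin{equation}\label{M}
\dot M=-2\mu M+\varphi\varphi\T,\qquad M(0)=I.
\end{equation}
Let $\lambda^*(\psi)\in[0,\infty]$ be the supremum of such $\mu$, and zero if there is none. We write $\psi\in$ RE if $\lambda^*>0$.
\end{definition}

PE compares the Gramian with the identity, and s-PE compares it with a fixed projector. Inequality \eqref{RE} compares it only with the current regressor.

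\section{Preliminaries}

For $l>\lambda$ and $\varphi=\HH_l\psi$ define the index
\begin{equation}\label{b}
b_\lambda(t)=\max_{v\ne0}\frac{|v\T\psi(t)|}{e^{-\lambda t}|v|+[v\T\varphi]_{\lambda,t}}.
\end{equation}
The numerator is the present effect of a parameter error $v$. The denominator measures the trace that this error has left in the recent data. Clearly $b_\lambda(t)\le e^{\lambda t}|\psi(t)|$.

\begin{proposition}\label{pr1}
Let $\psi$ be bounded.
\begin{enumerate}
\item A change of $l>\lambda$ changes $b_\lambda$ by at most a constant factor.
\item If $b_\mu$ is bounded, then for every $l>\mu$ inequality \eqref{RE} holds with some $\beta$.
\item If \eqref{RE} holds, then $b_\lambda$ is bounded for every $\lambda<\mu$.
\end{enumerate}
Hence $b_\lambda$ is bounded for $\lambda<\lambda^*$ and unbounded for $\lambda>\lambda^*$, and \eqref{RE} holds for all $\mu<\lambda^*$ and $l>\mu$.
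\end{proposition}

\begin{proposition}\label{pr2}
Let $\psi$ and $\psi_0$ be bounded.
\begin{enumerate}
\item If $\psi-\psi_0=O(e^{-\alpha t})$, then $\lambda^*(\psi)\ge\min\{\alpha,\lambda^*(\psi_0)\}$.
\item If $\psi\in$ s-PE, then $\lambda^*=\infty$.
\item Let $\psi(t)=\Phi(w(t))$ and $\dot w=a(w)$, where $\Phi$ and $a$ are real analytic on an open set $U$ and $w(t)$ stays in a compact subset of $U$. Then $\lambda^*=\infty$.
\item If $\psi$ has bounded continuous derivatives up to order $k\ge1$, then $b_\lambda(t)\le ce^{\lambda t/(k+1)}$. The exponent cannot be lowered in this class.
\end{enumerate}
\end{proposition}

Both propositions are proved in the Appendix.

\section{Problem Statement}

The plant and the reference model are
\begin{gather}
\dot x=Ax+B\big(u-\theta\T\Psi(x,t)+d\big),\qquad y=x+\nu,\label{plant}\\
\dot x_{ref}=A_{ref}x_{ref}+BK_rz_{cmd}.\label{ref}
\end{gather}
Here $x\in\R^n$, $u\in\R^m$, and $\theta\in\R^{p\times m}$ is unknown. The signal $d$ is an input disturbance and $\nu$ is measurement noise. The pair $(A,B)$ is known and controllable, $B$ has full column rank, $A_{ref}=A+BK_x$ is Hurwitz, and $z_{cmd}$ is bounded. The function $\Psi$ is known and Borel. Put
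\[
e=x-x_{ref},\quad e_m=y-x_{ref},\quad\psi(t)=\Psi(x_{ref}(t),t).
\]
The \emph{reference regressor} $\psi$ does not depend on the controller, so conditions on it can be checked in advance.

\begin{assumption}\label{as}
The signals $\psi$ and $d$ are bounded, $|\nu(t)|\le1$, and $\|\theta\|\le\tm$ with $\tm>0$ known. A nondecreasing, locally Lipschitz function $L$ is known such that
\[
|\Psi(x,t)-\Psi(x',t)|\le L(r)|x-x'|
\]
whenever $x$ and $x'$ are within distance $r$ of $x_{ref}(t)$.
\end{assumption}

In the absence of perturbations, the input that keeps $e=0$ is
\[
u^*=K_xx_{ref}+K_rz_{cmd}+\theta\T\psi.
\]
The size of the data at time $t$ is measured by
\[
N(t)=e^{-\lambda t}\big(|e(0)|+\|\theta\|\big)+[d]_t+[\nu]_t.
\]
A \emph{controller} is any rule that determines $u(t)$ from $t$ and $y|_{[0,t]}$. It may be nonlinear, have infinite memory, and know the whole future of the reference.

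\begin{definition}\label{dgain}
A controller has \emph{rate} $\lambda$ and \emph{gain} $G(\cdot)$ if there is a constant $C$ with the following property. Whenever $\|\theta\|\le\tm$ and $|e(0)|,|d|,|\nu|\le1$, closed-loop solutions exist on $[0,\infty)$ and each of them satisfies
\begin{equation}\label{goal}
|e(t)|\le CN(t),\qquad|u(t)-u^*(t)|\le G(t)N(t)
\end{equation}
for all $t\ge0$. The gain is \emph{finite} if $G$ is bounded.
\end{definition}

The goal is to find the least possible gain, and in particular to decide when it can be finite.

To write down our control law, choose $K_0$ so that $F=A+BK_0$ has its spectrum in $\mathrm{Re}\,s<-2\lambda$. Choose $P>0$ with $F\T P+PF\le-4\lambda P$, and set
\[
S=(B\T PB)^{-1}B\T P,\qquad\sigma=Se.
\]

\begin{proposition}\label{pr3}
There is a constant $c_0$, computable from $B,F,P,\lambda$, such that every solution of $\dot e=Ae+Bw$ with locally integrable $w$ satisfies
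\begin{equation}\label{minphase}
[e]_t\le c_0\big(e^{-\lambda t}|e(0)|+\max_i[\sigma_i]_t\big).
\end{equation}
\end{proposition}

As in \cite{GL}, the control consists of a baseline, an adaptive and a damping term:
\begin{equation}\label{law}
\begin{aligned}
u&=K_xy+K_rz_{cmd}+u_{ad}+u_{nd},\\
u_{ad}&=\mathrm{sat}\big(\hat\theta\T\psi-\kappa gSe_m\big),\qquad u_{nd}=-\kappa Se_m,\\
\kappa(t)&=1+2\lambda+2c_0\big(|SA_{ref}|+\rho(t)\big),\\
\rho(t)&=\tm L\big(1+\sup\nolimits_{s\le t}|e_m(s)|\big).
\end{aligned}
\end{equation}
The map sat clips each component at $\pm\tm|\psi(t)|$. The estimate $\hat\theta$ and the weight $g(t)\ge0$ are specified in Section IV. With $\Delta=\theta\T(\Psi(x,t)-\psi)$, the error equation is
\begin{equation}\label{err}
\dot e=A_{ref}e+B\big(u_{ad}+u_{nd}-\theta\T\psi-\Delta+K_x\nu+d\big).
\end{equation}
Since $|e|\le1+|e_m|$, we have
\begin{equation}\label{Delta}
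|\Delta_i(t)|\le\rho(t)|e(t)|.
\end{equation}

\section{Main Result}

First a static regression is formed. Fix $l\ge\lambda+1$, let $\varphi=\HH_l\psi$, and define
\begin{equation}\label{obs}
\begin{gathered}
\dot{\hat\sigma}=-l(\hat\sigma-Se_m)+SA_{ref}e_m+u_{ad}+u_{nd},\\
\hat\sigma(0)=Se_m(0),\qquad z=\hat\sigma-Se_m.
\end{gathered}
\end{equation}
Two adaptive laws will be used.

\emph{Least-squares law.} Take $\mu\in(\lambda,l)$, the matrix $M$ from \eqref{M}, and
\begin{equation}\label{LS}
\begin{gathered}
\dot Y=-2\mu Y+\varphi z\T,\qquad Y(0)=0,\\
\hat\theta_i=\arg\min_{|\vartheta|\le\tm}\big(\vartheta\T M\vartheta-2\vartheta\T Y_i\big),\\
g=\max\{1,(2\mu-2\lambda)^{-1/2}\}\,(\psi\T M^{-1}\psi)^{1/2}.
\end{gathered}
\end{equation}
This law is recursive. It uses no data stack, rank decision or eigenvalue threshold.

\emph{Minimax law.} Let $q_t(v)=|v|+e^{\lambda t}[v\T\varphi]_t$ and $t_0=0$. Let $t_{j+1}$ be the first time at which $q_t(v)=2q_{t_j}(v)$ for some unit vector $v$, and $\infty$ if there is none. On $[t_j,t_{j+1})$ set
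\begin{equation}\label{MM}
\begin{gathered}
\hat\theta_i=\arg\min_{|\vartheta|\le\tm}\big(|\vartheta|+e^{\lambda t_j}[\vartheta\T\varphi-z_i]_{t_j}\big),\\
g(t)=4b_\lambda(t),
\end{gathered}
\end{equation}
where the minimizer of least norm is taken. This law stores past data. Its purpose is to attain the optimal order of the gain.

\begin{proposition}\label{pr4}
Along \eqref{err}, \eqref{obs} we have $z=\theta\T\varphi+\epsilon$ with
\begin{equation}\label{eps}
[\epsilon_i]_t\le cN(t)+\rho(t)[e]_t,
\end{equation}
where $c$ depends only on $S,A_{ref},K_x,l$. For both laws, $\tilde\theta=\hat\theta-\theta$ satisfies
\begin{equation}\label{pred}
|\tilde\theta_i\T(t)\psi(t)|\le g(t)\big(e^{-\lambda t}|\theta_i|+[\epsilon_i]_t\big).
\end{equation}
\end{proposition}

The first theorem makes no excitation assumption.

\begin{theorem}\label{th1}
Let Assumption~\ref{as} hold and let $\lambda>0$.

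\emph{(a)} Use \eqref{law}, \eqref{obs} with either adaptive law. For every initial state the closed loop has a unique solution on $[0,\infty)$. The signals $x,u,\hat\theta$ and all filter states are bounded, and
\begin{equation}\label{upper}
\begin{aligned}
|e(t)|&\le CN(t),\\
|u(t)-u^*(t)|&\le C\kappa(t)\big(1+g(t)\big)N(t).
\end{aligned}
\end{equation}
The constant $C$ does not depend on $\Psi$, $p$, $\tm$ or the reference, and $\rho(t)\le\tm L(2+C\sup N)$. In particular, the minimax law has rate $\lambda$ and gain $c(1+b_\lambda(t))$.

\emph{(b)} For every controller with rate $\lambda$ and gain $G$ there is $c>0$ such that
\begin{equation}\label{lower}
G(t)\ge c\,b_\lambda(t)\qquad\forall t\ge0.
\end{equation}
The constant depends on the controller only through $C$ in \eqref{goal}. The same holds if \eqref{goal} is required only for $e(0)=0$, for $|d|,|\nu|\le\delta$ and $\theta$ in a ball of radius $\delta>0$ of admissible parameters, and with $e^{-\lambda t}+[d]_t+[\nu]_t$ in place of $N(t)$.
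\end{theorem}

So the least possible order of $1+G(t)$ is $1+b_\lambda(t)$. For regressors with $k$ bounded continuous derivatives, the worst-case growth is therefore $e^{\lambda t/(k+1)}$, by Proposition~\ref{pr2}. The case of bounded gain is settled next.

\begin{theorem}\label{th2}
Let Assumption~\ref{as} hold. A controller with rate $\lambda$ and finite gain exists if and only if $b_\lambda$ is bounded. Consequently:
\begin{enumerate}
\item finite gain is possible at some positive rate if and only if $\psi\in$ RE;
\item no controller has finite gain at a rate $\lambda>\lambda^*(\psi)$;
\item for $\lambda<\lambda^*(\psi)$, the least-squares law with any $\mu\in(\lambda,\lambda^*)$ and $l\ge\mu+1$ has rate $\lambda$ and finite gain.
\end{enumerate}
\end{theorem}

The proofs of both theorems, and of the statements below, are given in the Appendix.

\begin{corollary}[Analytic data]\label{co1}
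Under Assumption~\ref{as}, let $\Psi(x,t)=\Phi(x,w(t))$, $z_{cmd}=Z(w)$ and $\dot w=a(w)$. Suppose that $\Phi$ is real analytic on $\R^n\times U$, that $Z$ and $a$ are real analytic on the open set $U$, and that $w(t)$ stays in a compact subset of $U$. Then the least-squares law attains any prescribed rate with finite gain.
\end{corollary}

The controller uses the current values of $\psi$ and $z_{cmd}$, and no model of the exosystem.

\begin{corollary}[Alertness]\label{co2}
In Theorem~\ref{th1}(a), let $\theta(t)$ be any signal with $\|\theta(t)\|\le\tm$, and define $u^*(t)$ and $N(t)$ with $\theta(t)$. Then the conclusions hold after adding to $N(t)$ the term
\[
\sup_{s\le t}e^{-\lambda(t-s)}\big|(\theta(t)-\theta(s))\T\psi(s)\big|.
\]
\end{corollary}

If $\theta$ is constant on $[t_q,t]$, this term is at most $ce^{-\lambda(t-t_q)}$, however many jumps came before. If $\theta(\cdot)$ has Lipschitz constant $\delta$, the term is at most $c\delta$.

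The controller of \cite{GL} measures the state exactly and uses neither $\tm$ nor $L$. In that setting our design does not need them either.

\begin{corollary}[Setting of \cite{GL}]\label{co3}
Let $d=0$ and $\nu=0$, and let Assumption~\ref{as} hold with $\tm$ and $L$ unknown. In \eqref{M}, \eqref{law}, \eqref{obs}, \eqref{LS} take $\psi(t)=\Psi(x(t),t)$, $\rho=0$ and $\mu=\lambda$. Omit the saturation, and set $\hat\theta=M^{-1}Y$ and $g=(\psi\T M^{-1}\psi)^{1/2}$. Then $x$ and $u$ are bounded and, for all $t\ge0$,
\[
|e(t)|\le Ce^{-\lambda t}\big(|e(0)|+\|\theta\|\big),\qquad\|\tilde\theta(t)\|\le\|\theta\|.
\]
The feedback weight $g$ is bounded if the closed-loop regressor has $\lambda^*>\lambda$, and in particular if it is s-PE.
\end{corollary}

This gives both conclusions of \cite[Theorem~2]{GL}, with bounded feedback weights, under the weaker condition. The next statement shows that such an extension has to give up robust convergence of the estimates.

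\begin{proposition}\label{pr5}
Under Assumption~\ref{as}, suppose that a controller with rate $\lambda$ also computes an estimate $\hat\theta$ causally from $y$. Suppose that for each $\theta$ there is a constant matrix $\Theta(\theta)$ with $(\Theta(\theta)-\theta)\T\psi(t)=O(e^{-\lambda t})$, and that
\[
\|\hat\theta(t)-\Theta(\theta)\|\le CN(t)
\]
for all data of Definition~\ref{dgain}. Then $\psi$ is the sum of an s-PE regressor and a term $O(e^{-\lambda t})$.
\end{proposition}

\begin{remark}
The condition in \cite{GL} concerns the closed-loop regressor, while Theorem~\ref{th2} concerns the reference one. If $\Psi(x(t),t)\in$ s-PE along a trajectory with $e=O(e^{-\alpha t})$, the two regressors differ by $O(e^{-\alpha t})$. Proposition~\ref{pr2} then gives $\lambda^*(\psi)\ge\alpha$.
\end{remark}

\begin{remark}
Finite gain refers to $e$ and $u$. Under RE the matrix $M^{-1}$ may be unbounded, and $\hat\theta$ may be sensitive to noise in directions that hardly affect $\hat\theta\T\psi$. The first-order parameter transients of \cite{GL} are not retained.
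\end{remark}

\section{Examples}

The following cases are worked out analytically. In Cases 2 and 3, $\lambda>0$ is arbitrary.

\textbf{Case 1.} \emph{No excited direction, all rates attainable.} Let
\[
\psi(t)=\big(\cos\ln(1+t),\ \sin\ln(1+t)\big)\T.
\]
It is generated by a bounded solution of $\dot w_1=-w_3w_2$, $\dot w_2=w_3w_1$, $\dot w_3=-w_3^2$, so $\lambda^*=\infty$. For each $v$, the signal $v\T\psi$ and its filtered versions are arbitrarily small on arbitrarily long intervals. If $\psi$ were s-PE up to a vanishing term, we would thus have $\mathcal V=\{0\}$, which contradicts $|\psi|=1$. Theorem~\ref{th2} gives finite gain at every rate, although Proposition~\ref{pr5} excludes robust exponential convergence to constant indistinguishable parameters.

\textbf{Case 2.} \emph{Infinitely many rank changes, no rate attainable.} Let $\chi\ge0$ be smooth, supported in $[0,1]$, and positive and increasing on $(0,1/2]$. Put
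\[
\psi(t)=\Big(1,\ \sum\nolimits_{j\ge1}\chi(t-j^2)\Big)\T.
\]
This regressor has full-rank excitation on a finite interval, and the largest eigenvalue of its sliding-window Gramian is bounded below. Take $v=(0,1)\T$ and $t=j^2+\tau$ with $0<\tau\le1/2$. The numerator of \eqref{b} is $\chi(\tau)$. The current pulse contributes at most $\tau\chi(\tau)$ to the denominator, and the rest tends to zero as $j\to\infty$ by \eqref{filt}. Hence $\limsup b_\lambda\ge1/\tau$ for every such $\tau$, and $\lambda^*=0$. Neither finite excitation nor one persistently positive eigenvalue is enough for finite gain, whatever the controller.

\textbf{Case 3.} \emph{Smoothness does not replace analyticity.} Let
\[
\omega(t)=e^{-\sqrt{1+t}}\sin\big((1+t)^2\big),\qquad\psi=\dot\omega.
\]
Then $\psi=\Phi(w)$, where $w=1/(1+t)$ solves $\dot w=-w^2$ and $\Phi$, extended by zero to $w\le0$, is $C^\infty$. From $\varphi=\omega-e^{-lt}\omega(0)-l\HH_l\omega$ and \eqref{filt}, the denominator of \eqref{b} at $v=1$ is at most $ce^{-\sqrt{1+t}}$. At the zeros of $\omega$ the numerator equals $2(1+t)e^{-\sqrt{1+t}}$. Again $\lambda^*=0$.

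\section{Conclusion and Future Work}

For plants with matched uncertainty, a measured state and known bounds, relative excitation of the reference regressor is necessary and sufficient for exponential tracking with finite gain. When it fails, the index $b_\lambda$ gives the unavoidable growth of the gain. Output feedback and unmatched uncertainty are not treated here. We also do not know whether a recursive law can attain the order $1+b_\lambda(t)$ for every regressor.

\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

\emph{Proof of Proposition~\ref{pr1}.} Part 1 follows from \eqref{filt} and the identity
\begin{equation}\label{res}
\HH_{l'}=\HH_l+(l-l')\HH_{l'}\HH_l.
\end{equation}

For part 2, let $b_\mu\le\bar b$ and $|v|=1$, and fix $t$. Put $f(s)=e^{\mu s}v\T\varphi(s)$ and $H=\max_{s\le t}|f(s)|$. For $s\le t$, \eqref{b} gives $e^{\mu s}|v\T\psi(s)|\le\bar b(1+H)$. Since $\dot f=-(l-\mu)f+e^{\mu s}v\T\psi$, we get $|\dot f|\le(l+\bar b)(1+H)$. If $H\ge1$, then, as $f(0)=0$,
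\[
H^3\le3\int_0^tf^2|\dot f|\,ds\le6(l+\bar b)H\int_0^tf^2ds.
\]
So in all cases $H^2\le1+6(l+\bar b)\int_0^tf^2ds$. Therefore
\[
e^{2\mu t}(v\T\psi(t))^2\le\bar b^2(1+H)^2\le\beta\Big(1+\int_0^tf^2ds\Big),
\]
with $\beta$ depending only on $l$ and $\bar b$. The last bracket equals $e^{2\mu t}v\T M(t)v$, which proves \eqref{RE}.

Part 3 follows from
\[
v\T M(t)v\le e^{-2\lambda t}|v|^2+[v\T\varphi]_{\lambda,t}^2/(2\mu-2\lambda).
\]
The final assertions combine parts 2 and 3.\hfill$\square$

\medskip
\emph{Proof of Proposition~\ref{pr2}.} By Proposition~\ref{pr1} it is enough to bound $b_\lambda$, and only large $t$ need be considered.

1) Let $\lambda<\min\{\alpha,\lambda^*(\psi_0)\}$. By \eqref{filt}, both $|v\T(\psi-\psi_0)(t)|$ and $[v\T\HH_l(\psi-\psi_0)]_t$ are at most $ce^{-\lambda t}|v|$. So the bound on \eqref{b} passes from $\psi_0$ to $\psi$.

2) By part 1 we may replace $\psi$ by its orthogonal projection on $\mathcal V$. It then suffices to take unit vectors $v\in\mathcal V$ in \eqref{b}. Apply \eqref{res} with $l'=l_0$ and split the convolution at lag $T'$. Since $\varphi$ is bounded, for $t\ge t_1+T+T'$ we get
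\begin{align*}
\sqrt{\alpha/T}&\le\max_{[t-T,t]}|v\T\HH_{l_0}\psi|\\
&\le c\max_{[t-T-T',t]}|v\T\varphi|+ce^{-l_0T'},
\end{align*}
with $c$ independent of $T'$ and $v$. For a large fixed $T'$ this bounds $[v\T\varphi]_t$ away from zero. Hence $b_\lambda$ is bounded for every $\lambda$.

3) Put $\Phi_0=\Phi$ and $\Phi_{j+1}=(D\Phi_j)a$, so that $\psi^{(j)}=\Phi_j(w)$. The ring $\mathcal O$ of germs of real analytic functions at a point is Noetherian \cite{narasimhan}. The increasing chain of submodules of $\mathcal O^p$ generated by $\Phi_0,\dots,\Phi_j$ therefore stabilizes. So near each point there is $k\ge1$ with $\Phi_k=\sum_{j<k}\alpha_j\Phi_j$ for analytic scalar functions $\alpha_j$. Differentiation along $a$ gives such a relation on the same neighborhood for every larger $k$.

Cover the compact set by finitely many smaller neighborhoods whose closures are compact subsets of these. We obtain one $k$ and one $c$ such that
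\[
|v\T\psi^{(k)}(t)|\le c\sum\nolimits_{j<k}|v\T\psi^{(j)}(t)|\qquad\forall v,\ t.
\]
Let $f=v\T\varphi$ and $X=(f,\dot f,\dots,f^{(k)})$. Since $v\T\psi^{(j)}=f^{(j+1)}+lf^{(j)}$, we get $|\dot X|\le c|X|$. By Gronwall's inequality, $|f^{(k+1)}|\le c|X(t)|$ on $[t-1,t]$.

Taylor's formula and the equivalence of norms on polynomials of degree at most $k$ give
\begin{equation}\label{taylor}
\sum_{j=0}^k\tau^j|f^{(j)}(t)|\le c\max_{[t-\tau,t]}|f|+c\tau^{k+1}\max_{[t-\tau,t]}|f^{(k+1)}|
\end{equation}
for $0<\tau\le1\le t$, with $c$ depending only on $k$. Thus
\[
\tau^k|X(t)|\le c\max_{[t-\tau,t]}|f|+c\tau^{k+1}|X(t)|.
\]
For a small fixed $\tau$ the last term is absorbed on the left. Then $|v\T\psi(t)|\le c|X(t)|\le c[f]_t$ uniformly in $v$, for every $\lambda$.

4) For $|v|=1$, the function $f=v\T\varphi$ has a uniformly bounded derivative of order $k+1$. Take $\tau=e^{-\lambda t/(k+1)}$ in \eqref{taylor}. It gives
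\[
|v\T\psi(t)|\le|\dot f(t)|+l|f(t)|\le c\tau^{-1}\big([f]_t+e^{-\lambda t}\big),
\]
which is the claimed bound.

For sharpness take $\chi$ from Case 2, a point $s_0$ with $\chi'(s_0)>0$, and $\tau_j=e^{-\lambda j/(k+1)}$. Put
\[
\varphi(t)=\sum\nolimits_{j\ge1}\tau_j^{k+1}\chi\big((t-j)/\tau_j\big),\qquad\psi=\dot\varphi+l\varphi.
\]
Then $\psi$ has $k$ bounded derivatives and $[\varphi]_t\le ce^{-\lambda t}$. Also $\psi(j+\tau_js_0)\ge\tau_j^k\chi'(s_0)$. So $b_\lambda(j+\tau_js_0)\ge ce^{\lambda j/(k+1)}$.\hfill$\square$

\medskip
\emph{Proof of Proposition~\ref{pr3}.} Let $\eta=e-B\sigma$. From $SB=I$ we get $\dot\eta=(I-BS)Fe$, and the definition of $S$ gives $\eta\T PB=0$. For $W=\eta\T P\eta$, Young's inequality yields
\[
\dot W=2\eta\T PF(\eta+B\sigma)\le-3\lambda W+\lambda^{-1}|P^{1/2}FB|^2|\sigma|^2.
\]
Since $|\sigma(s)|\le e^{\lambda(t-s)}[\sigma]_t$ for $s\le t$,
\[
W(t)\le e^{-3\lambda t}W(0)+\lambda^{-2}|P^{1/2}FB|^2[\sigma]_t^2.
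\]
Hence $|e(t)|$ is bounded by the right side of \eqref{minphase}. That side is nondecreasing after multiplication by $e^{\lambda t}$, so it also bounds $[e]_t$.\hfill$\square$

\medskip
\emph{Proof of Proposition~\ref{pr4}.} Subtract \eqref{err}, multiplied by $S$, from \eqref{obs}, and solve for $\hat\sigma-\sigma$. This gives $z=\theta\T\varphi+\epsilon$ with
\[
\epsilon=-S\nu+e^{-lt}S\nu(0)+\HH_l\big(\Delta-d+(lS+SA_{ref}-K_x)\nu\big).
\]
Now \eqref{eps} follows from \eqref{filt}, \eqref{Delta}, $l-\lambda\ge1$ and the monotonicity of $\rho$.

The least-squares estimate minimizes, over the ball $|\vartheta|\le\tm$, the nonnegative function
\[
J(\vartheta)=e^{-2\mu t}|\vartheta|^2+\int_0^te^{-2\mu(t-s)}(\vartheta\T\varphi-z_i)^2ds.
\]
Its Hessian is $2M$, and $\nabla J(\hat\theta_i)\T(\theta_i-\hat\theta_i)\ge0$. Hence
\[
\tilde\theta_i\T M\tilde\theta_i\le J(\theta_i)\le e^{-2\lambda t}|\theta_i|^2+[\epsilon_i]_t^2/(2\mu-2\lambda).
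\]
The Cauchy--Schwarz inequality gives \eqref{pred}.

For the minimax law, $q_t(v)$ is continuous in $(t,v)$. Between consecutive update times it grows by at least one for some unit $v$. So these times have no finite accumulation point. Let $J$ now be the cost in \eqref{MM}. For $t\in[t_j,t_{j+1})$,
\begin{align*}
q_t(\tilde\theta_i)&\le2q_{t_j}(\tilde\theta_i)\le2J(\hat\theta_i)+2J(\theta_i)\\
&\le4J(\theta_i)\le4\big(|\theta_i|+e^{\lambda t}[\epsilon_i]_t\big).
\end{align*}
By \eqref{b}, $|\tilde\theta_i\T\psi(t)|\le b_\lambda(t)e^{-\lambda t}q_t(\tilde\theta_i)$, and \eqref{pred} follows.\hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{th1}.} Steps 1--3 prove (a), and Step 4 proves (b).

\textbf{Step 1.} The signals $\varphi$, $M$, $g$ and the times $t_j$ depend only on $\psi$. We have $M\ge e^{-2\mu t}I$, and $g$ is locally bounded. By strong convexity, the minimizer in \eqref{LS} is Lipschitz in $Y$ on bounded time intervals. The minimax estimate is constant between updates. The running supremum in $\rho$ is a causal functional of $e$ that is Lipschitz in the uniform norm.

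The contraction argument therefore gives a unique maximal absolutely continuous solution. It can be continued past any finite time up to which $e$ stays bounded, because $u$ and the inputs of all filters are then bounded.

\textbf{Step 2.} Fix $T$ in the interval of existence and put
\begin{gather*}
\bar N=e^{\lambda T}N(T),\qquad s_i(t)=e^{\lambda t}\sigma_i(t),\\
\Sigma=\max_i\max_{t\le T}|s_i(t)|.
\end{gather*}
For $t\le T$ we have $e^{\lambda t}N(t)\le\bar N$, and by Proposition~\ref{pr3},
\begin{equation}\label{eb}
e^{\lambda t}[e]_t\le c_0(\bar N+\Sigma).
\end{equation}
Write $u_{ad,i}=\mathrm{sat}(\theta_i\T\psi+\pi_i)$, where $\pi_i=\tilde\theta_i\T\psi-\kappa g(Se_m)_i$. The clipping is monotone and 1-Lipschitz, and it leaves $\theta_i\T\psi$ fixed. So
\begin{equation}\label{between}
u_{ad,i}-\theta_i\T\psi\ \text{ lies between $0$ and $\pi_i$}.
\end{equation}
By \eqref{eps}, \eqref{pred} and \eqref{eb},
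\[
e^{\lambda t}\pi_i\le g\big(c\bar N+c_0\rho(\bar N+\Sigma)\big)+\kappa g\big(|S|\bar N-s_i\big).
\]
By \eqref{err}, \eqref{Delta} and \eqref{eb}, almost everywhere,
\begin{align*}
\dot s_i\le{}&e^{\lambda t}(u_{ad,i}-\theta_i\T\psi)+\lambda\Sigma+c\bar N\\
&+c_0\big(|SA_{ref}|+\rho\big)(\bar N+\Sigma)+\kappa\big(|S|\bar N-s_i\big).
\end{align*}
The definition of $\kappa$ gives $\kappa\ge1$ and $\lambda+c_0(|SA_{ref}|+\rho)\le\kappa/2$. Hence there is $c_1\ge|S|$, depending only on $S,A_{ref},K_x,l$, such that with $R=c_1\bar N+\Sigma/2$,
\begin{gather*}
e^{\lambda t}\pi_i\le\kappa g(R-s_i),\\
\dot s_i\le e^{\lambda t}(u_{ad,i}-\theta_i\T\psi)+\kappa(R-s_i).
\end{gather*}
Where $s_i>R$ we have $\pi_i\le0$, so $\dot s_i\le0$ almost everywhere on that set by \eqref{between}. As $s_i(0)\le R$, it follows that $s_i\le R$ on $[0,T]$. The same argument applies to $-s_i$. Thus $\Sigma\le R$, that is, $\Sigma\le2c_1\bar N$. Now \eqref{eb} gives
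\begin{equation}\label{efinal}
[e]_T\le c_0(1+2c_1)N(T).
\end{equation}

\textbf{Step 3.} Since $N$ is bounded, so is $e$, and the solution is global. The bound on $\rho$ follows from $|e_m|\le|e|+1$. The control is bounded because $u_{ad}$ is saturated. The filters are stable and have bounded inputs, and $\|\hat\theta\|\le\tm$. Finally,
\[
u-u^*=K_xe_m-\kappa Se_m+(u_{ad}-\theta\T\psi).
\]
By \eqref{eps}, \eqref{pred} and \eqref{efinal}, we have $|e_m|\le cN$ and $|\pi_i|\le c\kappa gN$. With \eqref{between} this proves \eqref{upper}. For the data of Definition~\ref{dgain} we have $N\le3+\tm$, so $\kappa$ is bounded uniformly over those data.

\textbf{Step 4.} It suffices to prove (b) under its weaker hypothesis. Let $\theta^0$ be the center of the parameter ball, and assume $\delta\le1$. Let $(x^0,u^0)$ be a closed-loop solution for $\theta^0$ with $e(0)=0$ and no perturbations. Then $|x^0-x_{ref}|\le Ce^{-\lambda t}$. We construct a second solution with the same measurements.

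Let $v\in\R^p$ be a unit vector, $\iota$ the first coordinate vector of $\R^m$, and $0<h\le\delta$. Define
\begin{gather*}
\theta=\theta^0+hv\iota\T,\qquad\dot\xi=F\xi-hB\iota\,v\T\psi,\quad\xi(0)=0,\\
x=x^0+\xi,\qquad\nu=-\xi,\\
\begin{aligned}
d={}&K_0\xi+\theta\T\big(\Psi(x,t)-\Psi(x^0,t)\big)\\
&+h\iota\,v\T\big(\Psi(x^0,t)-\psi\big).
\end{aligned}
\end{gather*}
Substitution shows that $x$ solves \eqref{plant} with parameter $\theta$, input $u^0$ and disturbance $d$. Its measurement is $y=x^0$, to which the controller responds with $u^0$. So $(x,u^0)$ is a closed-loop solution.

To estimate the perturbations, put $f=v\T\varphi$ and $\zeta=\xi+hB\iota f$. Then
\[
\dot\zeta=F\zeta-h(F+lI)B\iota f,\qquad\zeta(0)=0.
\]
Since $|e^{Ft}|\le ce^{-2\lambda t}$, we get $[\xi]_t\le ch[f]_t$. Also $|f|\le\sup|\psi|/l$, so $|\xi|\le1$ for small $h$. Using the Lipschitz constant $L(C+1)$, we obtain
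\begin{equation}\label{small}
[d]_t+[\nu]_t\le ch\big(e^{-\lambda t}+[v\T\varphi]_t\big).
\end{equation}
Fix $h$, independently of $v$ and $t$, so small that the right side is at most $\delta$.

Both solutions now satisfy the assumed estimates. They have the same control, while their ideal inputs differ by $h\iota\,v\T\psi(t)$. The triangle inequality and \eqref{small} give
\[
h|v\T\psi(t)|\le cG(t)\big(e^{-\lambda t}+[v\T\varphi]_t\big).
\]
Maximizing over $v$ proves \eqref{lower}.\hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{th2}.} The first assertion follows from the two parts of Theorem~\ref{th1}. Items 1 and 2 then follow from Proposition~\ref{pr1}. For item 3, the same proposition gives \eqref{RE} for the chosen $\mu$ and $l$. This inequality is equivalent to $\psi\T M^{-1}\psi\le\beta$. So $g$ in \eqref{LS} is bounded, and Theorem~\ref{th1}(a) applies.\hfill$\square$

\medskip
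\emph{Proof of Corollary~\ref{co1}.} The pair $(x_{ref},w)$ solves an analytic autonomous system and stays in a compact subset of $\R^n\times U$. Apply part 3 of Proposition~\ref{pr2} and Theorem~\ref{th2}.\hfill$\square$

\medskip
\emph{Proof of Corollary~\ref{co2}.} Fix $T$. On $[0,T]$, equation \eqref{err} holds with the constant parameter $\theta(T)$, with $d+(\theta(T)-\theta(t))\T\psi$ in place of $d$, and with $\Delta=\theta\T(t)(\Psi(x,t)-\psi)$. This $\Delta$ satisfies \eqref{Delta}, which is the only property of $\Delta$ used in Proposition~\ref{pr4} and in Steps 2 and 3. Those steps give the estimates at time $T$. The added term is bounded uniformly in $T$, so global existence and boundedness follow as before.\hfill$\square$

\medskip
\emph{Proof of Corollary~\ref{co3}.} The closed loop is an ordinary differential equation that is locally Lipschitz in its state on the set $M>0$. We have $\Delta=0$ and $\epsilon=0$, so $Y=(M-e^{-2\lambda t}I)\theta$ and $\tilde\theta=-e^{-2\lambda t}M^{-1}\theta$. From $M\ge e^{-2\lambda t}I$ we get
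\[
|\tilde\theta_i|\le|\theta_i|,\qquad\tilde\theta_i\T M\tilde\theta_i\le e^{-2\lambda t}|\theta_i|^2.
\]
Thus \eqref{pred} holds. Property \eqref{between} is trivial without saturation. So \eqref{efinal} and \eqref{upper} follow as before on the interval of existence, with $u^*$ formed from the present $\psi$.

In particular $x$ and $\psi$ are bounded. Since $g\le e^{\lambda t}|\psi|$ and $N=O(e^{-\lambda t})$, the control is bounded too, and the solution is global. The last assertion follows from Propositions~\ref{pr1} and~\ref{pr2}.\hfill$\square$

\medskip
\emph{Proof of Proposition~\ref{pr5}.} Let $\mathcal N$ be the subspace of those $v$ with $v\T\psi=O(e^{-\lambda t})$. Let $\Pi$ be the orthogonal projector on $\mathcal V=\mathcal N^\perp$. Then $\psi-\Pi\psi=O(e^{-\lambda t})$.

Take the two solutions of Step 4 with $\theta^0=0$ and a unit vector $v\in\mathcal V$. They produce the same $\hat\theta$. The first column of $\Theta(\theta)-\Theta(0)$ lies in $hv+\mathcal N$, so its norm is at least $h$. By \eqref{small},
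\[
h\le c\big(e^{-\lambda t}+[v\T\varphi]_t\big)\qquad\forall t\ge0.
\]
As $\varphi$ is bounded, for $t\ge T$ the bracket is at most $\max_{[t-T,t]}|v\T\varphi|+ce^{-\lambda T}$. For a large fixed $T$, this maximum is therefore bounded below uniformly in $v$ and $t\ge T$. Since $\dot\varphi$ is bounded, so is $\int_{t-T}^t(v\T\varphi)^2ds$ from below. Finally, $v\T\varphi=v\T\HH_l\Pi\psi$, so $\Pi\psi\in$ s-PE.\hfill$\square$

\end{document}
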